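\documentclass[a4paper,11pt]{article}
\usepackage[a4paper,left=26mm,top=25mm,right=26mm,bottom=34mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theo}[equation]{Theorem}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{lem}[equation]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[equation]{Remark}
\newtheorem{ass}[equation]{Assumption}
\newtheorem{alg}[equation]{Algorithm}

\newenvironment{pf}[1]{\noindent\textsc{Proof}#1.\ }%
  {\hspace*{\fill}$\diamondsuit$\par\medskip}
\renewcommand{\labelenumi}{(\arabic{enumi})}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ep}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{A short convergence proof for a\\ nonsmooth nonconvex descent algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper gives a short proof of the theorem of Mankau \& Schuricht that their
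descent algorithm for a locally Lipschitz continuous function $f$ on a Hilbert
space accumulates only at critical points. If an accumulation point were not
critical, then $f$ plus a small multiple of the truncated distance to that
point would eventually decrease along the iteration. This replaces the usual
analysis of excursions of the iterates. The proof starts from the definitions
and keeps the full generality of the theorem. It also yields asymptotic
stationarity when no accumulation point exists, provided the values stay
bounded below.
\end{abstract}

\section{Introduction}

In this paper we simplify the convergence analysis of the descent algorithm of
Mankau \& Schuricht \cite{MS} for the problem
\begin{equation}
  f(x)\to\min \qquad (x\in X)
\end{equation}
where $X$ is a Hilbert space and $f:X\to\R$ is locally Lipschitz continuous.
The algorithm takes its search direction from generalized gradients on a ball
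around the current iterate, and both the radius of the ball and the norm may
change from step to step. The main theorem of \cite{MS} says that every
accumulation point of the iterates is critical in the sense of Clarke.

Related methods include Goldstein's scheme \cite{Goldstein}, gradient sampling
(cf.\ Burke, Lewis \& Overton \cite{BLO}, Kiwiel \cite{Kiwiel}), and its
deterministic variants (cf.\ Gebken \cite{Gebken}, Maleknia \&
Soleimani-damaneh \cite{MaSo}). Criticality is easy to obtain if one only
considers iterates that have passed a stationarity test with tolerance tending
to zero (cf.\ \cite[Section~5]{MaSo}). For the whole sequence there is a
further difficulty: the iterates might approach a noncritical point and leave
it again infinitely often. This is usually excluded by cutting the sequence
into excursions and summing the step lengths over each of them (cf.\ Kiwiel
\cite[Theorem~3.3]{Kiwiel}, Burke \& Lin \cite{BL}, and \cite{MS}). Khanh,
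Mordukhovich \& Tran \cite[Lemma~3.1]{KMT} isolated that argument as a lemma on
sequences, which is the most economical version known to us. A similar argument
is classical for trust region methods (cf.\ Conn, Gould \& Toint
\cite[Theorem~6.4.6]{CGT} and, recently, Rieussec \& Bastin
\cite[Theorem~2.4]{RB}).

We avoid excursions altogether. If a continuous function is eventually monotone
along a sequence $(x_k)$ with accumulation point $x$, then its values converge
to its value at $x$. For noncritical $x$ we apply this fact to the two
functions
\[
  f \qquad\text{and}\qquad f+c\,\min\{\|\cdot-x\|,r\}
\]
with small $c,r>0$. Subtraction gives $x_k\to x$, which is incompatible with
the control of the radii.

The perturbation of $f$ by a multiple of the distance is familiar from Ekeland
\cite{Ekeland} and Caristi \cite{Caristi}. The principle that an accumulation
point captures a descent sequence if the descent controls the step length is
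known from convergence proofs based on the {\L}ojasiewicz inequality (cf.\
Absil, Mahony \& Andrews \cite{AMA}). What we add is the truncation, which
makes the perturbed function decrease wherever the iterate lies. We do not know
of an earlier use of it for this purpose. The estimates for the gradients and
the radii follow \cite{MS}, and we prove them in full in a shortened form.

Section~\ref{s-grad} contains the definitions and the one property of gradients
that we need. The algorithm and the results are stated in Section~\ref{s-alg}
and the proofs follow in Section~\ref{s-proofs}. Section~\ref{s-comp} compares
the argument with the earlier ones.

\medskip

\noindent
\textit{Notation:} $X$ is a real Hilbert space with scalar product
$\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Accumulation points, the
distance $\dist$, and the open balls $B_r(x)$ refer to this norm. We write
$\overline{\operatorname{conv}}$ for the closed convex hull and $\R_{>0}$ for
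$\left]0,\infty\right[$. Throughout, $f:X\to\R$ is locally Lipschitz
continuous.

\section{Gradients on balls}\label{s-grad}

Clarke's directional derivative and generalized gradient are given by
\[
  f^0(x;h):=\limsup_{z\to x,\;t\downarrow0}\frac{f(z+th)-f(z)}{t}\,,\qquad
  \partial f(x):=\big\{a\in X \;\big|\;
  \langle a,h\rangle\le f^0(x;h)\text{ for all }h\in X\big\}
\]
(cf.\ Clarke \cite{Clarke}), and $x$ is a \textit{critical point} if
$0\in\partial f(x)$. For $\ep>0$ one sets
\begin{equation}
  \partial^\ep f(x):=\overline{\operatorname{conv}}
  \bigcup_{\|z-x\|\le\ep}\partial f(z)
\end{equation}
(cf.\ Goldstein \cite{Goldstein}, Mankau \& Schuricht \cite{MSsets}).

In iteration $k$ the algorithm uses a scalar product
$\langle\cdot,\cdot\rangle_k$ with norm $\|\cdot\|_k$. As in \cite{MS} we
assume that, for some constant $C\ge1$,
\begin{equation}\label{e-norms}
  C^{-1}\|\cdot\|\le\|\cdot\|_k\le C\|\cdot\| \qquad\text{for all } k\in\N\,.
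\end{equation}
By $\partial_kf(x)$ and $\partial^\ep_kf(x)$ we denote the sets above formed
with $\langle\cdot,\cdot\rangle_k$ and $\|\cdot\|_k$. Notice that
$\partial^\ep_kf(x)$ contains $\partial_kf(x)$ and grows with $\ep$.

Near a noncritical point all these gradients stay away from zero. In \cite{MS}
this is derived from the theory in \cite{MSsets}, but the definitions suffice.

\begin{lem}\label{l-grad}
If $0\notin\partial f(x)$, then there are $K,r>0$ such that
\begin{equation}\label{e-lower}
  \|a\|_k>K \qquad\text{for all } k\in\N,\;\; y\in B_r(x),\;\;
  a\in\partial^r_kf(y)\,.
\end{equation}
\end{lem}

\begin{pf}{}
Since $0\notin\partial f(x)$, we have $f^0(x;h)<0$ for some $h$, and by scaling
we can take $\|h\|=1$. Hence there are $K,r>0$ with $f(z+th)-f(z)\le-2CKt$ for
all $z\in B_{(1+C)r}(x)$ and $0<t<r$. As the ball is open,
\begin{equation}\label{e-dir}
  f^0(z;h)\le-2CK \qquad\text{for all } z\in B_{(1+C)r}(x)\,.
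\end{equation}
For $y\in B_r(x)$ this covers all $z$ with $\|z-y\|_k\le r$. Thus the closed
half-space $\{a\mid\langle a,h\rangle_k\le-2CK\}$ contains $\partial_kf(z)$ for
these $z$, and therefore it contains $\partial^r_kf(y)$. By $\|h\|_k\le C$, its
elements satisfy $\|a\|_k\ge2K$.
\end{pf}

\section{Descent algorithm}

The radii are governed by three control functions. $T_1$ decides whether a
gradient counts as small, $T_2$ reduces the radius in that case, and $G$ bounds
the first radius of an iteration from below. The requirements are those of
\cite{MS}.

\begin{ass}\label{a-control}\mbox{}
\begin{enumerate}
\item $T_1,T_2:\R_{>0}\to\R_{>0}$ are non-decreasing, $T_1(t)\to0$ as $t\to0$,
and the iterates $T_2^n(t)$ tend to zero for each $t>0$.
\item $G:\R_{>0}^2\to\R_{>0}$ satisfies (a) or (b):
\begin{enumerate}
\item Whenever $G(s_n,t_n)\to0$, also $s_n\to0$.
\item For each $s_0>0$ there is $t_0>0$ with $G(s,t)\ge t$ for $s>s_0$ and
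$0<t<t_0$.
\end{enumerate}
\end{enumerate}
\end{ass}

\begin{rem}\label{r-G}
Condition (a) implies (b), since it makes
$t_0:=\inf\{G(s,t)\mid s>s_0,\ t>0\}$ positive. So we can always use (b).
\end{rem}

\subsection{Algorithm}\label{s-alg}

We restate the main algorithm of \cite[Section~3.1]{MS}.

\begin{alg}\label{alg}\mbox{}
\begin{enumerate}
\item Fix $T_1,T_2,G$ as in Assumption~\ref{a-control},
$\delta\in\left]0,1\right[$, $x_0\in X$, and $\ep_0>0$. Put $k=0$.

\item Select a norm $\|\cdot\|_k$ with \eqref{e-norms}, a gradient
$a_k\in\partial_kf(x_k)$, and a radius $\ep_{k,0}\ge G(\|a_k\|_k,\ep_k)$ (if
$a_k=0$, we admit any $\ep_{k,0}>0$). Put $i=0$.

\item Find $a_{k,i}\in\partial_k^{\ep_{k,i}}f(x_k)$ such that
\begin{equation}\label{e-null}
  \|a_{k,i}\|_k<T_1(\ep_{k,i})
\end{equation}
or such that $\sigma=\ep_{k,i}$ satisfies
\begin{equation}\label{e-armijo}
  f(x_k-\sigma h_{k,i})-f(x_k)\le-\delta\|a_{k,i}\|_k\,\sigma
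  \qquad\text{where}\quad h_{k,i}:=\frac{a_{k,i}}{\|a_{k,i}\|_k}\,.
\end{equation}

\item \textit{Null step:} If \eqref{e-null} holds, put
$\ep_{k,i+1}:=T_2(\ep_{k,i})$ and repeat Step~3 with $i+1$.

\item \textit{Descent step:} Otherwise take any $\sigma_k\ge\ep_{k,i}$
satisfying \eqref{e-armijo}, put
\[
  x_{k+1}:=x_k-\sigma_kh_{k,i}\,,\qquad \ep_{k+1}:=\ep_{k,i}\,,\qquad
  \hat a_k:=a_{k,i}\,,
\]
and return to Step~2 with $k+1$.
\end{enumerate}
\end{alg}

In \cite{MS} the element in Step~3 is computed by two subalgorithms. We allow
every admissible choice, so theirs is included. As in \cite{MS}, the theorem
concerns a run that produces an infinite sequence $(x_k)$. Termination of the
inner loops is a separate question.

\begin{theo}[Mankau \& Schuricht \cite{MS}]\label{t-main}
Let $(x_k)$ be generated by Algorithm~\ref{alg}. Then $f(x_{k+1})<f(x_k)$ for
all $k$, and every accumulation point $x$ of $(x_k)$ satisfies $f(x_k)\to f(x)$
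and $0\in\partial f(x)$.
\end{theo}

In infinite dimensions even a bounded sequence may have no accumulation point.
The same proof gives a statement, not contained in \cite{MS}, that covers this
situation. It is not needed for the theorem.

\begin{prop}[asymptotic stationarity]\label{p-whole}
Let $(x_k)$ be generated by Algorithm~\ref{alg} and let $\inf_kf(x_k)>-\infty$.
Then
\[
  \lim_{k\to\infty}\dist\big(0,\partial^\ep f(x_k)\big)=0
  \qquad\text{for every } \ep>0\,.
\]
\end{prop}

\subsection{Proofs}\label{s-proofs}

\begin{pf}{ of Theorem~\ref{t-main}}
(1) \textit{The radii tend to zero.} In a descent step \eqref{e-null} fails and
$\|x_{k+1}-x_k\|_k=\sigma_k\ge\ep_{k+1}$. Hence \eqref{e-armijo} gives
\begin{equation}\label{e-descent}
  f(x_k)-f(x_{k+1})\;\ge\;\delta\,\|\hat a_k\|_k\,\|x_{k+1}-x_k\|_k
  \;\ge\;\delta\,T_1(\ep_{k+1})\,\ep_{k+1}\;>\;0\,.
\end{equation}
Let $x$ be an accumulation point. The decreasing sequence $(f(x_k))$ converges
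to $f(x)$, because a subsequence does. Since $t\mapsto T_1(t)\,t$ is positive
and non-decreasing, \eqref{e-descent} implies $\ep_k\to0$.

\smallskip

(2) \textit{A noncritical accumulation point is the limit.} Suppose that
$0\notin\partial f(x)$. Take $K,r$ from Lemma~\ref{l-grad} and decrease $r$,
which preserves \eqref{e-lower}, until $T_1(r)\le K$. With
\[
  d(y):=\min\{\|y-x\|,r\} \qquad\text{and}\qquad c:=\delta K/C
\]
we have, as soon as $\ep_{k+1}\le r$,
\begin{equation}\label{e-key}
  c\,\big(d(x_{k+1})-d(x_k)\big)\;\le\;f(x_k)-f(x_{k+1})\,.
\end{equation}
Indeed, if $d(x_k)=r$, the left hand side is not positive. If $d(x_k)<r$, then
$\|\hat a_k\|_k>K$ by \eqref{e-lower}, and \eqref{e-key} follows from
\eqref{e-descent} and $d(x_{k+1})-d(x_k)\le C\|x_{k+1}-x_k\|_k$.

Thus $f(x_k)+c\,d(x_k)$ is eventually non-increasing. It converges to
$f(x)+c\,d(x)=f(x)$, again because a subsequence does. Subtracting
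$f(x_k)\to f(x)$ we get $d(x_k)\to0$.

\smallskip

(3) \textit{Then the radii cannot tend to zero.} For all large $k$ we now have
$d(x_k)<r$, so that \eqref{e-lower} applies with $y=x_k$. In particular
$\|a_k\|_k>K$, and Remark~\ref{r-G} together with $\ep_k\to0$ gives
\[
  \ep_{k,0}\ge G(\|a_k\|_k,\ep_k)\ge\ep_k \qquad\text{for all large } k\,.
\]
For these $k$, a null step with $\ep_{k,i}\le r$ would mean
$K<\|a_{k,i}\|_k<T_1(r)\le K$. So every null step starts from a radius greater
than $r$ and produces a radius of at least $T_2(r)$. Consequently there is
$k_0$ with
\[
  \ep_{k+1}\ge\min\{\ep_k,T_2(r)\} \qquad\text{for all } k\ge k_0\,.
\]
But then $\ep_k\ge\min\{\ep_{k_0},T_2(r)\}>0$ for all $k\ge k_0$, in
contradiction to $\ep_k\to0$. Hence $0\in\partial f(x)$.
\end{pf}

\begin{rem}
The alternative rule $\ep_{k,0}\ge G(\|a_{k-1}\|_{k-1},\ep_k)$ for $k>0$, which
is also admitted in \cite{MS}, is covered by the same proof, since
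$\|a_{k-1}\|_{k-1}>K$ for large $k$ in part (3).
\end{rem}

\begin{pf}{ of Proposition~\ref{p-whole}}
We replace the point $x$ by a set. By \eqref{e-descent} the values $f(x_k)$
converge and $\ep_k\to0$. If the assertion fails, there are $\ep,K>0$ and an
infinite set $J\subset\N$ with $\dist(0,\partial^\ep f(x_j))\ge2CK$ for all
$j\in J$. Put $S:=\{x_j\mid j\in J\}$ and choose $r>0$ with $(1+C)r\le\ep$ and
$T_1(r)\le K$.

We use that $\partial f(z)\ne\emptyset$ and
$f^0(z;h)=\max_{a\in\partial f(z)}\langle a,h\rangle$ for all $z,h\in X$ (cf.\
\cite[Proposition~2.1.2]{Clarke}). For $j\in J$ let $p$ be the projection of
$0$ onto the closed convex set $\partial^\ep f(x_j)$ and let $h:=-p/\|p\|$.
Then $\langle a,h\rangle\le-\|p\|\le-2CK$ for all $a$ in that set. Hence
\eqref{e-dir} holds for $x=x_j$, and so does its consequence \eqref{e-lower}.
Therefore the bound in \eqref{e-lower} is valid for all $y$ with
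$\dist(y,S)<r$.

The function $d(y):=\min\{\dist(y,S),r\}$ is Lipschitz continuous of rank $1$,
so \eqref{e-key} follows as before. Thus $f(x_k)+c\,d(x_k)$ is eventually
non-increasing and bounded below, and hence $d(x_k)$ converges. The limit is
zero, because $d(x_j)=0$ for $j\in J$. Now part (3) of the preceding proof
gives the same contradiction.
\end{pf}

\section{Comparison of proofs}\label{s-comp}

The proof in \cite{MS} has two branches, according to whether the iterates
eventually stay near $x$. The first branch is divided again by the conditions
(a) and (b) on $G$. The second constructs an interlaced sequence of entry and
exit indices and estimates a double sum. Parts (1) and (3) above correspond to
the opening and to the first branch of that proof. Remark~\ref{r-G} removes the
subdivision, and the one-step inequality \eqref{e-key} replaces the whole second
branch. No result of \cite{MSsets} is used.

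One can also shorten the original proof by means of \cite[Lemma~3.1]{KMT}.
This lemma, stated in $\R^n$, says that if $\sum_k\|x_{k+1}-x_k\|\,\|v_k\|$ is
finite and if $x$ and $0$ are accumulation points of $(x_k)$ and $(v_k)$, then
$(x_k,v_k)\to(x,0)$ along a subsequence. To apply it with $v_k=\hat a_k$ one
still needs Lemma~\ref{l-grad} and the arguments of parts (1) and (3), in
order to see that $0$ is an accumulation point of $(\hat a_k)$. Part (2) is
then exchanged for the proof of that lemma, which separates the convergent
case, introduces four index sets and an exit index, and estimates the tail of a
series. A capture argument in the style of \cite{AMA} would instead select a
late iterate close to $x$ and bound the length of the subsequent path to show
that it never leaves the ball. The truncation makes this unnecessary, because
\eqref{e-key} holds outside the ball as well.

Summarizing, the proof of Theorem~\ref{t-main} given here needs no series, no
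exit indices, and no compactness or separation argument. Apart from the
definitions and the Cauchy--Schwarz inequality, it rests on the fact that a
monotone real sequence converges to any of its accumulation points.

\begin{thebibliography}{99}

\bibitem{AMA} P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates
of descent methods for analytic cost functions. \textit{SIAM J. Optim.}
16:531--547, 2005.

\bibitem{BLO} J.\,V. Burke, A.\,S. Lewis, M.\,L. Overton. A robust gradient
sampling algorithm for nonsmooth, nonconvex optimization. \textit{SIAM J.
Optim.} 15:751--779, 2005.

\bibitem{BL} J.\,V. Burke, Q. Lin. Convergence of the gradient sampling
algorithm on directionally Lipschitz functions. \textit{Set-Valued Var. Anal.}
29:949--966, 2021.

\bibitem{Caristi} J. Caristi. Fixed point theorems for mappings satisfying
inwardness conditions. \textit{Trans. Amer. Math. Soc.} 215:241--251, 1976.

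\bibitem{Clarke} F.\,H. Clarke. \textit{Optimization and Nonsmooth Analysis.}
Wiley, New York, 1983.

\bibitem{CGT} A.\,R. Conn, N.\,I.\,M. Gould, Ph.\,L. Toint.
\textit{Trust-Region Methods.} SIAM, Philadelphia, 2000.

\bibitem{Ekeland} I. Ekeland. On the variational principle. \textit{J. Math.
Anal. Appl.} 47:324--353, 1974.

\bibitem{Gebken} B. Gebken. A note on the convergence of deterministic gradient
sampling in nonsmooth optimization. arXiv:2312.12032, 2023.

\bibitem{Goldstein} A.\,A. Goldstein. Optimization of Lipschitz continuous
functions. \textit{Math. Programming} 13:14--22, 1977.

\bibitem{KMT} P.\,D. Khanh, B.\,S. Mordukhovich, D.\,B. Tran. Inexact reduced
gradient methods in nonconvex optimization. arXiv:2204.01806, version dated
January 2023.

\bibitem{Kiwiel} K.\,C. Kiwiel. Convergence of the gradient sampling algorithm
for nonsmooth nonconvex optimization. \textit{SIAM J. Optim.} 18:379--388,
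2007.

\bibitem{MaSo} M. Maleknia, M. Soleimani-damaneh. A descent subgradient method
using Mifflin line search for nonsmooth nonconvex optimization.
arXiv:2304.04028, 2023.

\bibitem{MSsets} J. Mankau, F. Schuricht. Gradients on sets. \textit{J. Convex
Anal.} 26:1059--1070, 2019.

\bibitem{MS} J. Mankau, F. Schuricht. A nonsmooth nonconvex descent algorithm.
arXiv:1910.11199, 2019.

\bibitem{RB} J. Rieussec, F. Bastin. Structural conditions on trust-region
radius updates. Part~I: first-order convergence and complexity.
arXiv:2606.30202, 2026.

\end{thebibliography}

\end{document}
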